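\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbf R}
\newcommand{\cl}{\mathscr C}
\newcommand{\di}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the minimax rates\\ for Mondrian trees and forests}
\author{Claude}
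\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mondrian Forests average regression trees whose partitions are drawn from the Mondrian process. Mourtada, Ga\"iffas and Scornet showed that they attain minimax rates for $s$-H\"older functions in any dimension: one tree suffices for $s\in(0,1]$, and a large forest for $s\in(1,2]$, apart from a boundary effect when $s>3/2$. We give a short and self-contained proof of their non-asymptotic risk bounds, boundary term included, under the same assumptions and with constants that are no larger. We first replace each tree by a histogram on a Poisson grid, which does not change the risk. We then replace the center of mass of a cell by its geometric center, at a second-order cost. After these two steps, the bias is read from the first two moments of a truncated exponential variable.
\end{abstract}

\section{Introduction}

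The Random Forests of Breiman~\cite{breiman} predict by averaging many randomized trees. The benefit of this averaging is easiest to quantify for \emph{purely random forests}, whose partitions do not depend on the data. Genuer~\cite{genuer} and Arlot and Genuer~\cite{AG} obtained optimal rates for such forests in dimension one, and~\cite{AG} showed that a forest can have a bias of smaller order than each of its trees.

The \emph{Mondrian Forest}~\cite{LRT}, built on the Mondrian process of Roy and Teh~\cite{RT}, was the first forest proved to be optimal in every dimension. After treating Lipschitz functions in~\cite{MGS17}, Mourtada, Ga\"iffas and Scornet established the rate $n^{-2s/(d+2s)}$ for $s$-H\"older functions with $s\leq 1$ \cite[Theorem~2]{MGS} and with $1<s\leq 2$ \cite[Theorem~3]{MGS}. The second range is the difficult one. To bound the bias, they write it as an integral against a kernel, compute this kernel from the law of a cell conditioned to contain two given points, compare it with the kernel of the uniform design, and estimate the moments of the latter in a technical lemma. To bound the variance, they count the cells by a recursive coupling with a product partition and apply a result of~\cite{AG}.

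Later analyses have aimed at greater generality or precision. O'Reilly and Tran~\cite{OT}, see also~\cite{OR}, allow oblique cuts. They use the theory of stationary tessellations of $\R^d$, including the typical cell, Campbell's formula and mixed volumes. Cattaneo, Klusowski and Underwood~\cite{CKU} obtain the bias to higher order by expanding both the regression function and the design density over a cell. Their risk bound concerns a fixed interior point, under growth conditions on the parameters and with unspecified constants.

This paper proves both theorems of~\cite{MGS} from the definition of the Mondrian process, by means of two observations.
\begin{enumerate}
\item The risk depends on the random partition only through the law of the cell containing one given point. This law is the same as in a grid made of $d$ independent Poisson processes. We may therefore discard the trees at the outset, and the cells of a grid are counted by a product.
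\item The center of mass of a box under a positive Lipschitz density differs from its geometric center by at most a constant times its squared diameter. The linear part of the bias thus reduces to the mean position of the center of the cell, which is explicit at every point of the cube, including near the boundary.
\end{enumerate}
No kernel, conditioned cell, restriction property or stationary tessellation is needed, and the upper bounds rely on no result from the papers above.

Several ingredients have a history. The equality in law in the first observation is the axis-parallel case of a known relation between STIT and Poisson hyperplane tessellations \cite{NW,ST}, and it is equivalent to \cite[Proposition~1]{MGS}. O'Reilly and Tran~\cite{OT} used this relation to extend their rates to Poisson hyperplane forests; we use it in the other direction, as a method of proof. For the uniform design, the mean center of the cell already governs the bias in \cite[Proposition~3]{AG}, and it is computed for $d=1$ in the proof of the lower bound for a single tree in \cite[Proposition~3]{MGS}. The decompositions of the risk follow \cite{genuer,AG,MGS}, and the variance bound is the usual one for histograms \cite[Chapter~4]{GKKW}. Our contribution is to show that the passage to the grid and the deterministic Lemma~\ref{lem:center} make these elementary computations sufficient for the full theorem.

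\paragraph{Agenda}
Section~\ref{sec:setting} fixes the notations. Section~\ref{sec:mondrian} reduces Mondrian partitions to Poisson grids (Proposition~\ref{prop:grid}), and Section~\ref{sec:properties} lists what we need to know about grids. The risk bounds are Theorems~\ref{thm:one} and~\ref{thm:two} in Section~\ref{sec:minimax}. Section~\ref{sec:conclusion} concludes, and Section~\ref{sec:proofs} contains all the proofs.

\section{Setting and notations}
\label{sec:setting}

\paragraph{Setting}
Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ pairs in $[0,1]^d\times\R$ with $\E[Y^2]<\infty$. The last $n$ pairs form the sample. We write $\mu$ for the law of $X$ and $f(X)=\E[Y\mid X]$. We assume throughout that $f$ is bounded, as every H\"older function on the cube is, and that
\[
\Var(Y\mid X)\leq\sigma^2\quad\text{almost surely.}
\]
The norm $\|\cdot\|$ and all diameters are Euclidean. A \emph{box} is a product of $d$ intervals.

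\paragraph{Trees and Forests}
For a box $C$, let $\wh f_C$ be the average of the labels $Y_i$ with $X_i\in C$, or $0$ if there are none. When $\mu(C)>0$, let $\bar f_C=\E[f(X)\mid X\in C]$. When $C$ is random, these two functions of $C$ are simply evaluated at the random box.

Draw $M\geq1$ i.i.d.\ finite partitions of $[0,1]^d$ into boxes, independently of $(X,Y)$ and of the sample. If $C^{(m)}(x)$ is the cell of the $m$-th partition containing $x$, the associated \emph{forest} is
\begin{equation}
\label{eq:forest}
\wh f(x)=\frac1M\sum_{m=1}^M\wh f_{C^{(m)}(x)} .
\end{equation}
A \emph{tree} is the case $M=1$. We abbreviate $C^{(1)}(x)$ to $C(x)$. Risks are averaged over $X$, the sample and the partitions.

\section{The Mondrian Forest and the Poisson grid}
\label{sec:mondrian}

A cut by the hyperplane $\{z_j=u\}$ separates $\{z_j\leq u\}$ from $\{z_j>u\}$. The Mondrian process starts at time $0$ with the single cell $[0,1]^d$. A cell with side lengths $\ell_1,\dots,\ell_d$ waits for an exponential time of rate $\ell_1+\dots+\ell_d$. It is then cut by a hyperplane $\{z_j=u\}$ chosen independently of this time: the index $j$ has probability proportional to $\ell_j$, and $u$ is uniform on the $j$-th side. The two pieces follow the same rule independently. The cells present at time $\lambda>0$ form the \emph{Mondrian partition} with lifetime $\lambda$. The forest~\eqref{eq:forest} built on such partitions is the \emph{Mondrian Forest} $\wh f_{\lambda,n,M}$.

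Now let $P_1,\dots,P_d$ be independent Poisson processes of intensity $\lambda$ on $[0,1]$. The \emph{Poisson grid} of intensity $\lambda$ is obtained by cutting the whole cube by every hyperplane $\{z_j=u\}$ with $1\leq j\leq d$ and $u\in P_j$.

\begin{proposition}[Reduction to a grid]
\label{prop:grid}
For each $x\in[0,1]^d$, the cell containing $x$ has the same law in the Mondrian partition with lifetime $\lambda$ as in the Poisson grid of intensity $\lambda$. Consequently, for every $M$ and every Borel set $B$ with $\mu(B)>0$, the risk $\E[(\wh f(X)-f(X))^2\mid X\in B]$ is the same for the two forests.
\end{proposition}

For $d\geq2$ the two partitions have different laws, since a Mondrian cut stops at the walls of its cell. The risk does not detect this difference, because it involves one query point at a time.

\section{Local and global properties of the Poisson grid}
\label{sec:properties}

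Consider a Poisson grid of intensity $\lambda$, and let $K$ be its number of cells. Almost surely, all cells have positive volume. Write the closure of $C(x)$ as $\prod_{j=1}^d[x_j-U_j,\,x_j+V_j]$, denote its center by $c(x)$, and set $\rho(x)=\big(\sum_{j}(U_j^2+V_j^2)\big)^{1/2}$. Then
\begin{equation}
\label{eq:rho}
\|z-x\|\leq\rho(x)\ \text{ for all } z\in C(x),
\qquad
(\diam C(x))^2\leq2\rho(x)^2 .
\end{equation}

\begin{proposition}[Three expectations]
\label{prop:moments}
We have $\E[K]=(1+\lambda)^d$. For every $x\in[0,1]^d$, we have $\E[\rho(x)^2]\leq4d/\lambda^2$, and the vector $\delta(x)=\E[c(x)]-x$ has coordinates
\begin{equation}
\label{eq:delta}
\delta_j(x)=\frac{e^{-\lambda x_j}-e^{-\lambda(1-x_j)}}{2\lambda}.
\end{equation}
\end{proposition}

The center of a cell does not depend on $\mu$. The next lemma makes it relevant to a non-uniform design, and it is the only place where the smoothness of the density is used.

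\begin{lemma}[Center of mass]
\label{lem:center}
Suppose that $\mu$ has a $C_p$-Lipschitz density $p\geq p_0>0$. For every fixed box $C\subseteq[0,1]^d$ with positive volume and center $c$,
\[
\big\|\E[X\mid X\in C]-c\big\|\leq\frac{C_p}{12\,p_0}(\diam C)^2 .
\]
\end{lemma}

The number of cells controls the estimation error, whatever the law $\mu$.

\begin{lemma}[Estimation error]
\label{lem:variance}
For the Poisson grid of intensity $\lambda$,
\[
\E\big[(\wh f_{C(X)}-\bar f_{C(X)})^2\big]\leq2(\sigma^2+\|f\|_\infty^2)\frac{(1+\lambda)^d}{n}.
\]
\end{lemma}

\begin{remark}
A partition into boxes of positive volume has exactly $\int_{[0,1]^d}(\vol C(x))^{-1}\di x$ cells. By Proposition~\ref{prop:grid}, the Mondrian partition therefore also has $(1+\lambda)^d$ cells on average. This recovers \cite[Proposition~2]{MGS}, although we do not need it.
\end{remark}

\begin{remark}
In \cite[Corollary~1]{MGS}, the bound $4d/\lambda^2$ is stated for the mean squared diameter. For that quantity the constant should be $6d$, since a sum of two independent standard exponential variables has second moment $6$. Using $\rho(x)$ shows that the constants in the two theorems of~\cite{MGS} are nevertheless valid.
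\end{remark}

\section{Minimax rates for Mondrian Forests}
\label{sec:minimax}

\begin{definition}
Let $\beta\in(0,1]$ and $L>0$. We write $f\in\cl^{0,\beta}(L)$ if $|f(x)-f(z)|\leq L\|x-z\|^\beta$ on $[0,1]^d$. We write $f\in\cl^{1,\beta}(L)$ if $f$ is differentiable with $\|\nabla f(x)\|\leq L$ and $\|\nabla f(x)-\nabla f(z)\|\leq L\|x-z\|^\beta$ on $[0,1]^d$. The smoothness is $s=\beta$ in the first case and $s=1+\beta$ in the second.
\end{definition}

The benchmark is classical. For a uniform design and independent standard Gaussian noise, the worst-case quadratic risk of any estimator over a H\"older ball of smoothness $s$ and radius $L$ is at least of order $L^{2d/(d+2s)}n^{-2s/(d+2s)}$ as $n\to\infty$; see~\cite{stone} and \cite[Theorem~3.2]{GKKW}. As in~\cite{MGS}, this lower bound is quoted only to identify the rates below as minimax. The constants in $O(\cdot)$ may depend on $d$, $\sigma$, a bound on $\|f\|_\infty$ and the constants in the tuning, and in Theorem~\ref{thm:two} also on $p_0,p_1,C_p$ and $\eps$.

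\subsection{Trees and forests for $s\in(0,1]$}

\begin{theorem}
\label{thm:one}
Let $f\in\cl^{0,\beta}(L)$, and let $\mu$ be arbitrary. For all $\lambda>0$ and $n,M\geq1$,
\[
\E\big[(\wh f_{\lambda,n,M}(X)-f(X))^2\big]
\leq\frac{(4d)^\beta L^2}{\lambda^{2\beta}}+2(\sigma^2+\|f\|_\infty^2)\frac{(1+\lambda)^d}{n}.
\]
For $\lambda_n\asymp(L^2n)^{1/(d+2\beta)}$, the risk is $O(L^{2d/(d+2\beta)}n^{-2\beta/(d+2\beta)})$ as $n\to\infty$.
\end{theorem}

This is \cite[Theorem~2]{MGS}, with $2\|f\|_\infty^2$ in place of $9\|f\|_\infty^2$.

\subsection{Improved rates for forests when $s\in(1,2]$}

\begin{theorem}
\label{thm:two}
Let $f\in\cl^{1,\beta}(L)$ and $s=1+\beta$. Suppose that $X$ has a positive $C_p$-Lipschitz density $p$ on $[0,1]^d$, with minimum $p_0$ and maximum $p_1$. Let $\eps\in[0,1/2)$, $B_\eps=[\eps,1-\eps]^d$ and $\kappa=p_0(1-2\eps)^d$. For all $\lambda>0$ and $n,M\geq1$,
\begin{equation}
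\label{eq:main}
\begin{split}
\E\big[(\wh f_{\lambda,n,M}(X)-f(X))^2\mid X\in B_\eps\big]
&\leq4(\sigma^2+\|f\|_\infty^2)\frac{(1+\lambda)^d}{\kappa n}
+\frac{2L^2d\,p_1}{\kappa}\,\frac{e^{-2\lambda\eps}}{\lambda^3}\\
&\quad+\frac{4L^2d^2}{\lambda^4}\Big(\frac{C_p}{p_0}\Big)^2
+\frac{16L^2d^{s}}{\lambda^{2s}}+\frac{8dL^2}{M\lambda^2}.
\end{split}
\end{equation}
Set $r=s$ if $\eps>0$, and $r=\min(s,3/2)$ if $\eps=0$. For $\lambda_n\asymp(L^2n)^{1/(d+2r)}$ and $M_n\gtrsim\lambda_n^{2r-2}$, we have, as $n\to\infty$,
\begin{equation}
\label{eq:rate}
\E\big[(\wh f_{\lambda_n,n,M_n}(X)-f(X))^2\mid X\in B_\eps\big]
=O\big(L^{2d/(d+2r)}n^{-2r/(d+2r)}\big).
\end{equation}
\end{theorem}

Theorem~\ref{thm:two} contains \cite[Theorem~3]{MGS}. The inequality there has the same five terms, and each of our coefficients is at most the corresponding one:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
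\toprule
Term & Coefficient in \cite{MGS} & Coefficient in \eqref{eq:main}\\
\midrule
$(1+\lambda)^d/(\kappa n)$ & $4\sigma^2+18\|f\|_\infty^2$ & $4\sigma^2+4\|f\|_\infty^2$\\
$L^2d\,p_1/(\kappa\lambda^3)$ & $144\,e^{-\lambda\eps}$ & $2e^{-2\lambda\eps}$\\
$L^2(C_p/p_0)^2/\lambda^4$ & $72\,d^3(p_1/p_0)^2$ & $4d^2$\\
$L^2d^s/\lambda^{2s}$ & $16\,(p_1/p_0)^2$ & $16$\\
$dL^2/(M\lambda^2)$ & $8$ & $8$\\
\bottomrule
\end{tabular}
\end{center}
The three rate statements of that theorem are the three cases of~\eqref{eq:rate}. If $\eps>0$, or if $\eps=0$ and $s\leq3/2$, we get the minimax rate with $M_n\gtrsim(L^2n)^{2\beta/(d+2s)}$ trees. If $\eps=0$ and $s>3/2$, we get $O(L^{2d/(d+3)}n^{-3/(d+3)})$ on the whole cube as soon as $M_n\gtrsim(L^2n)^{1/(d+3)}$.

\begin{remark}
If $p$ is only $\beta$-H\"older with constant $C_p$, the proof of Lemma~\ref{lem:center} and Jensen's inequality give the bound $(C_p/p_0)((\diam C)^2/12)^{s/2}$. The third term of~\eqref{eq:main} becomes $O(L^2\lambda^{-2s})$, so~\eqref{eq:rate} still holds. This weaker condition on the density appears in~\cite{CKU} for the pointwise risk.
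\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The rates of the Mondrian Forest come from three expectations in a Poisson grid. The mean number of cells bounds the estimation error. The mean squared radius of a cell bounds the bias of a tree. The mean center of the cell lies at the query point up to an error that decays exponentially away from the boundary, and this accounts for both the gain from averaging and the boundary term. The recursive structure of the trees enters only through Proposition~\ref{prop:grid}.

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
We generate the cuts by rejection, as in the construction of~\cite{NW}. For each $j$, take an independent Poisson process of points $(t,u)$ with unit intensity on $(0,\infty)\times[0,1]$, and say that the hyperplane $\{z_j=u\}$ arrives at time $t$. The hyperplanes that have arrived by time $\lambda$ form a Poisson grid of intensity $\lambda$.

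Follow the cell containing $x$ in this growing grid. It starts as $[0,1]^d$ and changes only when an arriving hyperplane crosses it, being then replaced by the piece containing $x$. Suppose it has just become a box with side lengths $\ell_1,\dots,\ell_d$. By the strong Markov property, given the past, the hyperplanes crossing this box arrive as $d$ independent Poisson processes, the $j$-th with rate $\ell_j$ and with positions uniform on the $j$-th side. The first of them comes after an exponential time of rate $\sum_j\ell_j$. Independently of that time, it has index $j$ with probability proportional to $\ell_j$, and a uniform position.

The cell containing $x$ in the Mondrian process obeys exactly this rule, since cuts of other cells do not affect it. The two jump processes have the same initial state and the same transitions, with rates at most $d$. Hence they have the same law at time $\lambda$.

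By~\eqref{eq:forest}, $\wh f(x)$ is a function of the sample and of $C^{(1)}(x),\dots,C^{(M)}(x)$, all of which are independent. So $\E[(\wh f(x)-f(x))^2]$ is the same for both forests, and it remains to integrate in $x$.
\end{proof}

From now on, all partitions are Poisson grids of intensity $\lambda$.

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
The number $K=\prod_j(1+\#P_j)$ is a product of independent factors of mean $1+\lambda$. Next, $U_j\leq x_j$, and for $0\leq t<x_j$ the probability that $U_j>t$ is the probability $e^{-\lambda t}$ that $P_j$ has no point in $[x_j-t,x_j)$. Therefore
\[
\E[U_j]=\frac{1-e^{-\lambda x_j}}{\lambda},
\qquad
\E[U_j^2]\leq\int_0^\infty2te^{-\lambda t}\di t=\frac2{\lambda^2}.
\]
The same holds for $V_j$ with $1-x_j$ in place of $x_j$. Summing the second moments gives $\E[\rho(x)^2]\leq4d/\lambda^2$, and $c_j(x)-x_j=(V_j-U_j)/2$ gives~\eqref{eq:delta}.
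\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
Since $\int_C(z-c)\di z=0$,
\begin{align*}
\Big\|\int_C(z-c)\,p(z)\di z\Big\|
&=\Big\|\int_C(z-c)\big(p(z)-p(c)\big)\di z\Big\|\\
&\leq C_p\int_C\|z-c\|^2\di z
=C_p\vol(C)\frac{(\diam C)^2}{12}.
\end{align*}
Divide by $\mu(C)\geq p_0\vol(C)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
Set $v=\sigma^2+\|f\|_\infty^2$, so that $\E[Y^2\mid X]\leq v$. Fix a box $C$ with $q=\mu(C)>0$, and let $N$ be the number of indices $i$ with $X_i\in C$. Given this set of indices, the corresponding labels are i.i.d.\ with mean $\bar f_C$ and variance at most $v$. The conditional expectation of $(\wh f_C-\bar f_C)^2$ is thus at most $v/N$ if $N\geq1$, and equals $\bar f_C^{\,2}\leq v$ if $N=0$. In both cases it is at most $2v/(N+1)$. As $N$ is binomial,
\[
\E\Big[\frac1{N+1}\Big]=\int_0^1\E[t^N]\di t=\int_0^1(1-q+qt)^n\di t\leq\frac1{nq}.
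\]
Hence $\mu(C)\,\E[(\wh f_C-\bar f_C)^2]\leq2v/n$. Condition on the grid, sum over its cells of positive mass (almost surely $X$ lies in one of them), and use $\E[K]=(1+\lambda)^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
By Jensen's inequality we may take $M=1$. On each cell $C$ of positive mass, $f-\bar f_C$ has $\mu$-integral zero while $\wh f_C-\bar f_C$ is constant. The risk therefore equals
\[
\E\big[(\bar f_{C(X)}-f(X))^2\big]+\E\big[(\wh f_{C(X)}-\bar f_{C(X)})^2\big].
\]
By~\eqref{eq:rho}, Jensen's inequality and Proposition~\ref{prop:moments}, the first term is at most $L^2\E[\rho(X)^{2\beta}]\leq L^2(4d/\lambda^2)^\beta$. Lemma~\ref{lem:variance} bounds the second. Substituting $\lambda=\lambda_n$ gives the rate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Fix $x\in[0,1]^d$, and write $C,c,\rho$ for $C(x),c(x),\rho(x)$.

\paragraph{Bias term}
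For $z\in C$, integrating the gradient along the segment from $x$ to $z$ gives
\[
\big|f(z)-f(x)-\nabla f(x)^\top(z-x)\big|\leq L\|z-x\|^s\int_0^1t^\beta\di t\leq\frac Ls\rho^s .
\]
Average over $z$ with respect to $\mu(\cdot\mid C)$. In the linear term, $z$ becomes the center of mass of $C$. Replacing it by $c$ costs at most $LC_p\rho^2/(6p_0)$, by Lemma~\ref{lem:center}, \eqref{eq:rho} and $\|\nabla f(x)\|\leq L$. Thus
\[
\big|\bar f_C-f(x)-\nabla f(x)^\top(c-x)\big|\leq\frac{LC_p}{6p_0}\rho^2+\frac Ls\rho^s .
\]
Now take the expectation over the grid and apply Proposition~\ref{prop:moments}. We have $\E[\rho^s]\leq(4d/\lambda^2)^{s/2}$ by Jensen's inequality, and $2^s\leq2s$ on $[1,2]$ by convexity. So the bias $b(x)=\E[\bar f_C]-f(x)$ satisfies
\begin{equation}
\label{eq:bias}
|b(x)|\leq L\|\delta(x)\|+\frac{2LC_p\,d}{3p_0\lambda^2}+\frac{2Ld^{s/2}}{\lambda^s}.
\end{equation}

\paragraph{Averaging the trees}
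Write
\[
\wh f(x)-f(x)=\frac1M\sum_{m=1}^M\big(\wh f_{C^{(m)}(x)}-\bar f_{C^{(m)}(x)}\big)
+\frac1M\sum_{m=1}^M\big(\bar f_{C^{(m)}(x)}-f(x)\big).
\]
By Jensen's inequality, the first average has second moment at most $\E[(\wh f_C-\bar f_C)^2]$. The terms of the second average are i.i.d.\ with mean $b(x)$. Since $f$ is $L$-Lipschitz, their variance is at most $L^2\E[\rho^2]\leq4dL^2/\lambda^2$. Hence
\[
\E\big[(\wh f(x)-f(x))^2\big]\leq2\,\E\big[(\wh f_C-\bar f_C)^2\big]+2b(x)^2+\frac{8dL^2}{M\lambda^2}.
\]
Inserting~\eqref{eq:bias} and using $(a_1+a_2+a_3)^2\leq4a_1^2+4a_2^2+2a_3^2$, we obtain
\begin{equation}
\label{eq:pointwise}
\begin{split}
\E\big[(\wh f(x)-f(x))^2\big]
&\leq2\,\E\big[(\wh f_{C(x)}-\bar f_{C(x)})^2\big]+8L^2\|\delta(x)\|^2\\
&\quad+\frac{4L^2d^2}{\lambda^4}\Big(\frac{C_p}{p_0}\Big)^2
+\frac{16L^2d^s}{\lambda^{2s}}+\frac{8dL^2}{M\lambda^2}.
\end{split}
\end{equation}

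\paragraph{Conclusion}
Integrate~\eqref{eq:pointwise} with respect to $\mu(\cdot\mid B_\eps)$. The last three terms are constant. Since $\mu(B_\eps)\geq\kappa$, Lemma~\ref{lem:variance} bounds the integral of the first term by the first term of~\eqref{eq:main}. For the second, \eqref{eq:delta} gives
\[
\E\big[\|\delta(X)\|^2\mid X\in B_\eps\big]
\leq\frac{d\,p_1}{\kappa}\int_\eps^{1-\eps}\frac{e^{-2\lambda u}+e^{-2\lambda(1-u)}}{4\lambda^2}\di u
\leq\frac{d\,p_1}{\kappa}\,\frac{e^{-2\lambda\eps}}{4\lambda^3}.
\]
This proves~\eqref{eq:main}.

Finally, $e^{-2\lambda\eps}\lambda^{-3}$ equals $\lambda^{-3}$ if $\eps=0$, and is at most $\lambda^{-4}/(2\eps)$ if $\eps>0$. For $\lambda\geq1$, the right-hand side of~\eqref{eq:main} is therefore
\[
O\Big(\frac{\lambda^d}n+\frac{L^2}{\lambda^{2r}}+\frac{L^2}{M\lambda^2}\Big).
\]
With $\lambda\asymp(L^2n)^{1/(d+2r)}$ and $M\gtrsim\lambda^{2r-2}$, each of these three terms is $O(L^{2d/(d+2r)}n^{-2r/(d+2r)})$, which is~\eqref{eq:rate}.
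\end{proof}

\begin{thebibliography}{99}

\bibitem{AG}
S.~Arlot and R.~Genuer.
Analysis of purely random forests bias.
arXiv:1407.3939, 2014.

\bibitem{breiman}
L.~Breiman.
Random forests.
\emph{Machine Learning} 45 (2001), 5--32.

\bibitem{CKU}
M.~D. Cattaneo, J.~M. Klusowski and W.~G. Underwood.
Inference with Mondrian random forests.
arXiv:2310.09702, version of April 2025.

\bibitem{genuer}
R.~Genuer.
Variance reduction in purely random forests.
\emph{Journal of Nonparametric Statistics} 24 (2012), 543--562.

\bibitem{GKKW}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak and H.~Walk.
\emph{A Distribution-Free Theory of Nonparametric Regression}.
Springer, 2002.

\bibitem{LRT}
B.~Lakshminarayanan, D.~M. Roy and Y.~W. Teh.
Mondrian forests: efficient online random forests.
\emph{Advances in Neural Information Processing Systems} 27, 2014.

\bibitem{MGS17}
J.~Mourtada, S.~Ga\"iffas and E.~Scornet.
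Universal consistency and minimax rates for online Mondrian forests.
\emph{Advances in Neural Information Processing Systems} 30, 2017.

\bibitem{MGS}
J.~Mourtada, S.~Ga\"iffas and E.~Scornet.
Minimax optimal rates for Mondrian trees and forests.
\emph{Annals of Statistics} 48 (2020), 2253--2276.
Statements and numbering are quoted from arXiv:1803.05784.

\bibitem{NW}
W.~Nagel and V.~Weiss.
Crack STIT tessellations: characterization of stationary random tessellations stable with respect to iteration.
\emph{Advances in Applied Probability} 37 (2005), 859--883.

\bibitem{OR}
E.~O'Reilly.
Statistical advantages of oblique randomized decision trees and forests.
arXiv:2407.02458, 2024.

\bibitem{OT}
E.~O'Reilly and N.~M. Tran.
Minimax rates for high-dimensional random tessellation forests.
\emph{Journal of Machine Learning Research} 25(89) (2024), 1--32.
arXiv:2109.10541.

\bibitem{RT}
D.~M. Roy and Y.~W. Teh.
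The Mondrian process.
\emph{Advances in Neural Information Processing Systems} 21, 2009.

\bibitem{ST}
T.~Schreiber and C.~Th\"ale.
Geometry of iteration stable tessellations: connection with Poisson hyperplanes.
\emph{Bernoulli} 19 (2013), 1637--1654.

\bibitem{stone}
C.~J. Stone.
Optimal global rates of convergence for nonparametric regression.
\emph{Annals of Statistics} 10 (1982), 1040--1053.

\end{thebibliography}

\end{document}
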